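# Distributed Reinforcement Learning for Decentralized Linear Quadratic Control: A Square-Root Law in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples $N$ agents need to learn a decentralized linear quadratic controller when their coupling is unknown and possibly dense. We use the model of Li, Tang, Zhang and Li, in which each agent sees a partial state and a local cost. At a fixed per-agent accuracy and stability margin, the answer is $\Theta(N)$ for general local costs. It drops to $\Theta(\sqrt N)$ when each cost is a known function of the agent's own signals, although $\sqrt N$ samples are far too few to identify the plant. It drops to $\Theta(1)$ when the plant is also reciprocal, and then no communication is needed. The upper bounds come from a model-free distributed algorithm that only implements stabilizing controllers. The lower bounds hold for centralized adaptive learners. For strongly convex objectives, the bounds also match in the accuracy, up to logarithms. Finally, we apply the results to multi-zone HVAC systems.

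## 1 Introduction

Reinforcement learning is attractive for large networked systems because their models are hard to obtain. Data from such systems are also expensive, since each sample is a step of physical time. The growth of the sample size with the size of the network therefore decides whether learning is practical. Decentralized linear quadratic (LQ) control is a natural setting in which to study this growth.

Li, Tang, Zhang and Li [1] formulated the following problem. Each of $N$ agents controls part of an unknown linear system, observes part of its state and receives a local cost. The agents seek static local gains that minimize the average cost. The algorithm of [1], ZODPO, reaches an approximate stationary point with order $N^4\epsilon^{-4}$ samples when the local dimensions are bounded. Part of this dependence is related in [1] to a lower bound for zero-order optimization [2].

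However, ZODPO forms its gradient estimates from the costs alone, and uses the observations only for feedback. Moreover, the theory in [1] lets a local cost depend on states that the agent cannot see, while in its HVAC example each agent measures everything that it pays for. This suggests a question: *what is the true exponent of $N$, and how does it depend on the relation between what an agent observes and what it pays for?*

### 1.1 Our contributions

We show that the exponent is $1$, $1/2$ and $0$ in three nested cases. We assume no sparsity, spatial decay or homogeneity.

| Case | Structure | Rate $\Psi(N,\epsilon)$ |
|---|---|---|
| I | general local costs, as in [1] | $N/\epsilon$ |
| II | costs depend on the agent's own signals | $\sqrt{N/\epsilon}+1/\epsilon$ |
| III | Case II with a reciprocal plant | $1/\epsilon$ |

We propose Adjoint-based Distributed Policy Optimization (ADPO). It finds an $\epsilon$-stationary point with $\tilde O(\Psi/\epsilon)$ samples. If the objective is strongly convex, it finds an $\epsilon$-optimal controller with $\tilde O(\Psi)$ samples. Here $\tilde O$ hides powers of $\log(1/\epsilon)$, but no logarithms of $N$.

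We also prove that every learner with inputs of bounded fourth moment needs $\Omega(\Psi)$ samples, even on strongly convex instances. The dependence on $N$ is therefore exact in all three cases.

The main finding is Case II. A probing experiment can be compared with every unprobed trajectory, so $2M$ experiments give $M^2$ nearly uncorrelated measurements of the gradient. Our lower bound shows that no adaptive experiment does better.

### 1.2 Related work

a) *Learning-based LQ control:* Policy gradient for centralized LQ control is analyzed in [3, 4], and [5] attains $\tilde O(1/\epsilon)$ samples. Model-based decentralized learning is studied in [6]. These bounds grow polynomially with the dimension. Sublinear sample sizes are known for sparse systems [7].

b) *Scalable multi-agent learning:* Bagnell and Ng [8] proved, for factored Markov decision processes, that a global reward forces roughly $N$ samples, whereas local rewards and local interactions allow $O(\log N)$. Our Case I is an LQ counterpart of their first result. Later methods exploit spatial decay [9, 10, 11] or the coupling graph [12]. To our knowledge, the rate for local costs under arbitrary coupling was not known, nor was any upper bound sublinear in $N$.

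c) *Estimation with few samples:* A quadratic functional of a $p$-dimensional regression vector can be estimated from $O(\sqrt p)$ samples by averaging over pairs [13, 14]. We borrow this device. Those results estimate one number in a regime where no good predictor can be learned. Here the same order of samples yields all $N$ gains. Our problem is also related to linear algebra without access to a transpose, where many tasks need linearly many queries [15].

d) *Adjoint methods:* Adjoint equations are used for model-based distributed design in [16]. Gradients are obtained from dedicated experiments in iterative feedback tuning [17], and from random probes in iterative learning control [18]. Our Case I estimator is REINFORCE with a baseline [19]. Computing an adjoint by sending a time-reversed signal through a reciprocal medium is known from physical backpropagation [20, 21]. Our contribution in Case III is the dimension-free guarantee for decentralized feedback.

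*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E\|X\|_F^p)^{1/p}$. Agent $i$'s block of a vector or matrix is $[\cdot]_i$ or $[\cdot]_{ii}$, and $\mathbf e_i$ is a standard basis vector. The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the constants $d,\kappa,\gamma$ introduced below.

## 2 Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y_i(t)=C_ix(t),$$
where $x(t)\in\mathbb R^n$ and the $w(t)$ are i.i.d. $\mathcal N(0,\Sigma_w)$. The vectors $u$ and $y=Cx$ stack the local inputs $u_i$ and observations $y_i$. Agent $i$ sees $y_i(t)$ and the cost
$$c_i(t)=x(t)^\top Q_ix(t)+u(t)^\top R_iu(t),\qquad Q_i,R_i\succeq0 .$$
A controller is $u_i=K_iy_i$, and we write $K=\operatorname{blkdiag}(K_1,\dots,K_N)$. Its average and total costs are
$$J(K)=\lim_{t\to\infty}\frac1N\sum_{i=1}^N\mathbb E\,c_i(t),\qquad F(K)=NJ(K).$$
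Put $Q=\sum_iQ_i$, $R=\sum_iR_i$, $A_K=A+BKC$ and $Q_K=Q+C^\top K^\top RKC$. We regard $\nabla F$ as a block diagonal matrix with blocks $\nabla_iF$.

The plant is unknown, and one *sample* is one step of it. As in [1], the agents share a clock, and the state may be reset to zero at prearranged times. They communicate over a connected graph. A sum over all agents is computed by passing one scalar up and one down each edge of a spanning tree. Samples and messages are counted separately.

To compare different $N$, we fix known constants $d,\kappa\ge1$ and $\gamma\in(0,1)$.

**Assumption 1.** Each $u_i$ and $y_i$ has dimension at most $d$, and $n\le dN$. The matrices $A,B,C,\Sigma_w,Q,R$ have spectral norm at most $\kappa$.

**Assumption 2.** Agent $i$ knows a nonempty compact convex set $\mathcal K_i$ of admissible gains. Every $K\in\mathcal K=\prod_i\mathcal K_i$ satisfies $\|K\|\le\kappa$ and $\|A_K^t\|\le\kappa\gamma^t$ for all $t\ge0$.

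Assumption 2 keeps the stability margin independent of $N$. The sublevel sets used in [1] need not have this property. Appendix B treats that unconstrained setting.

The three cases are as follows.

- **Case I (general costs).** Nothing more is assumed.
- **Case II (measured costs).** We have $c_i=y_i^\top\bar Q_iy_i+u_i^\top\bar R_iu_i$, and agent $i$ knows its own weights $\bar Q_i,\bar R_i\succeq0$. Observations may overlap.
- **Case III (measured costs and reciprocity).** In addition, $\dim y_i=\dim u_i$, each $\mathcal K_i$ is closed under transposition, and $CA^tB$ is symmetric for all $t\ge0$.

Let $J^*=\min_{\mathcal K}J$, and let $\Pi$ denote Euclidean projection. We measure stationarity by
$$S(K)=\frac1N\big\|K-\Pi_{\mathcal K}(K-\nabla F(K))\big\|_F^2 .$$
When the projection is inactive, $S(K)=N\|\nabla J(K)\|_F^2$. The factor $N$ is needed for a nontrivial criterion, since Lemma 1 below gives $\|\nabla J\|_F^2\lesssim1/N$ on all of $\mathcal K$.

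## 3 Algorithm Design

### 3.1 Review: The Gradient as an Adjoint Correlation

Fix a horizon $H\ge1$. A *rollout* resets $x(-H)=0$ and applies
$$u(t)=Ky(t)+\xi\,\mathbf 1_{\{t=0\}},\qquad -H\le t\le H.$$
It is *unprobed* if $\xi=0$. It is *probed* if each agent independently draws $\xi_i\sim\mathcal N(0,I)$.

For an unprobed rollout, let
$$z=\big(Q^{1/2}x(t),\,R^{1/2}u(t)\big)_{t=0}^H .$$
Then $\|z\|^2$ is the total cost over $0\le t\le H$. By linearity, a probe changes $z$ to $z+\mathcal T\xi$ for a deterministic matrix $\mathcal T$. The adjoint form of the gradient, made precise in Lemmas 1 and 2, is
$$\nabla_iF(K)\approx2\,\mathbb E\big[[\mathcal T^\top z]_i\;y_i(0)^\top\big].$$
Agent $i$ knows $y_i(0)$. The difficulty is that experiments apply $\mathcal T$, while the gradient requires $\mathcal T^\top$.

### 3.2 Our Algorithm: Adjoint-Based Distributed Policy Optimization

**Algorithm 1 (ADPO).** The inputs are $K(1)\in\mathcal K$, a step size $\eta$ and integers $H,M,T_G$. For $s=1,\dots,T_G$:

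- *Step 1.* The agents run the subroutine for their case at $K=K(s)$, and agent $i$ obtains $\hat G_i$.
- *Step 2.* Agent $i$ sets $K_i(s+1)=\Pi_{\mathcal K_i}(K_i(s)-\eta\hat G_i)$.

**Subroutine `CostDiff` (Case I).** For $a=1,\dots,M$, run two independent probed rollouts. Let $\xi^a,y^a$ belong to the first. Compute over the network the total cost $\sum_j\sum_{t=0}^Hc_j(t)$ of the first minus that of the second, and call it $\Gamma^a$. Return
$$\hat G_i=\frac1M\sum_a\Gamma^a\,\xi_i^a\,y_i^a(0)^\top .$$

**Subroutine `CrossCorr` (Case II).** Run $M$ probed rollouts $(\xi^a,\tilde y^a,\tilde u^a)$ and $M$ unprobed rollouts $(y^b,u^b)$. For all pairs $(a,b)$, compute over the network
$$\Gamma^{ab}=\sum_{j=1}^N\sum_{t=0}^H\Big(\tilde y_j^a(t)^\top\bar Q_jy_j^b(t)+\tilde u_j^a(t)^\top\bar R_ju_j^b(t)\Big).$$
Return
$$\hat G_i=\frac2{M^2}\sum_{a,b}\Gamma^{ab}\,\xi_i^a\,y_i^b(0)^\top .$$

**Subroutine `Replay` (Case III).** Return the average of $M$ independent repetitions of the following experiment.

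1. Run an unprobed rollout. Agent $i$ records $v_i(t)=\bar Q_iy_i(t)+K_i^\top\bar R_iu_i(t)$ for $1\le t\le H$.
2. Reset to $x'(0)=0$. Agent $i$ applies $u_i'(t)=K_i^\top y_i'(t)+v_i(H-t)$ for $0\le t<H$.
3. Agent $i$ forms $2\big(\bar R_iu_i(0)+y_i'(H)\big)y_i(0)^\top$.

Each subroutine uses at most $2M(2H+1)$ samples. They compute $M$, $M^2$ and zero network sums, respectively.

## 4 Theoretical Analysis

We begin with dimension-free properties of the objective, and then state and discuss the main results. For $H\le\infty$, define
$$\Sigma_H=\sum_{0\le t<H}A_K^t\Sigma_w(A_K^\top)^t,\qquad P_H=\sum_{0\le t<H}(A_K^\top)^tQ_KA_K^t,$$
$$\Phi_H=2\big(RKC+B^\top P_HA_K\big)\Sigma_HC^\top .$$

**Lemma 1 (Properties of $F$).** For $K\in\mathcal K$,
$$0\le J(K)\lesssim1,\qquad\nabla_iF(K)=[\Phi_\infty]_{ii},\qquad\|\Phi_\infty\|\lesssim1,\qquad\|\Phi_H-\Phi_\infty\|\lesssim\gamma^{2H}.$$
Moreover, $\nabla F$ is $L$-Lipschitz on $\mathcal K$ in the Frobenius norm, for some $L=L(d,\kappa,\gamma)\ge1$.

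Appendix A gives the proof. Below, $\Psi$ is the rate of the case under consideration, from the table in Section 1.1.

**Theorem 1 (Upper bounds).** Let $0<\epsilon\le1/2$, and run ADPO with
$$\eta=\frac1{2L},\qquad H=\lceil c_1\log(1/\epsilon)\rceil,\qquad M=\lceil c_1H\Psi\rceil,$$
where $c_1=c_1(d,\kappa,\gamma)$ is sufficiently large.

1. Every implemented gain is stabilizing, and $\|u_i(t)\|_{L^4}\lesssim1$ for every agent at every step.
2. If $T_G=\lceil c_1/\epsilon\rceil$, then $\frac1{T_G}\sum_{s=1}^{T_G}\mathbb E\,S(K(s))\le\epsilon$. This takes $O(\Psi\epsilon^{-1}\log^2(1/\epsilon))$ samples.
3. Suppose $F$ is $\mu$-strongly convex on $\mathcal K$ with $0<\mu\le1$, and let $c_1$ also depend on $\mu$. If $T_G=\lceil c_1\log(1/\epsilon)\rceil$, then $\mathbb E\,J(K(T_G+1))-J^*\le\epsilon$. This takes $O(\Psi\log^3(1/\epsilon))$ samples.

For the converse, a *learner* may pool all observations and costs, and may choose the inputs by any randomized adaptive rule. Call it *$\epsilon$-accurate* for a case if its output $\hat K\in\mathcal K$ satisfies
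$$\mathbb E\min\{S(\hat K),\,J(\hat K)-J^*\}\le\epsilon$$
on every instance of that case for which $F$ is $1$-strongly convex.

**Theorem 2 (Lower bounds).** Let $\kappa\ge8$, $\gamma\ge3/4$ and $N\ge2$. There is an absolute constant $\epsilon_0>0$ such that the following hold for every $\epsilon\le\epsilon_0$ and every $\epsilon$-accurate learner that uses at most $T$ samples.

1. If $\|u_i(t)\|_{L^4}\le U$ for all $i,t$ on these instances, then $T\ge c_2\Psi$, where $c_2>0$ depends only on $U$.
2. In Case II with $\epsilon\ge3/N$, we have $T\ge c_3\sqrt{N/\epsilon}$ for an absolute $c_3>0$, with no restriction on the inputs.
3. In Case II, suppose the learner is distributed, and the first $m=\lfloor N/2\rfloor$ agents receive a total of $b$ bits from the others, on a fixed schedule. Then $b\ge m/8-1$, however large $T$ is.

Sections 5 and 6 contain the proofs. We first discuss the results.

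- **Sample complexity.** For fixed small $\epsilon$, the optimal sample sizes are $\Theta(N)$, $\Theta(\sqrt N)$ and $\Theta(1)$, with or without convexity. On strongly convex instances, the bounds match jointly in $N$ and $\epsilon$, up to $\log^3(1/\epsilon)$. Without convexity, a further gap of $1/\epsilon$ remains. For comparison, [1, Theorem 1] with tolerance $\epsilon/N$ and smoothness constant of order $1/N$ prescribes at least order $N^4\epsilon^{-4}$ samples.

- **Output controller.** In Statement 2 of Theorem 1, the agents may agree beforehand on a uniformly random index $s$. The output $\hat K=K(s)$ then has $\mathbb E\,S(\hat K)\le\epsilon$.

- **Communication.** For fixed $\epsilon$, Cases I and II send $O(N)$ scalars per link in total. In Case I this is less than one scalar per sample. In Case II it is $O(\sqrt N)$ per sample, which is more than ZODPO sends. Statement 3 of Theorem 2 shows that $\Omega(N)$ bits must cross a link if it alone joins the two halves of the network.

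- **Both conditions of Case III are needed.** The hard instances for Case I are reciprocal, and those for Case II have measured costs. Neither property alone removes the dependence on $N$.

## 5 Proof of Theorem 1

*Notations.* Call a centered Gaussian vector *tame* if its covariance has spectral norm $\lesssim1$. We use two facts.

- (G1) If $g$ is tame and $D$ has at most $d$ rows with $\|D\|\lesssim1$, then $\|Dg\|_{L^8}\lesssim1$.
- (G2) If $g,g'$ are independent, tame and of dimension $p$, then $\|g\|^2-\mathbb E\|g\|^2$ and $\langle g,g'\rangle$ have $L^4$ norm $\lesssim\sqrt p$.

The first is immediate. For the second, a spectral or singular value decomposition writes each variable as a sum of $p$ independent centered terms with bounded fourth moments.

*Proof outline.* We (a) describe one rollout, (b) bound the error of each subroutine, (c) analyze one update, and (d) sum over the updates.

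### 5.1 Properties of a Rollout

**Lemma 2.** For $K\in\mathcal K$, the vector $(z,y(0))$ is tame, $\dim z\lesssim NH$ and $\|\mathcal T\|\lesssim1$. Moreover,
$$\mathcal T^\top z=Ru(0)+\sum_{t=1}^HB^\top(A_K^\top)^{t-1}Q_Kx(t),\qquad 2\,\mathbb E\big[\mathcal T^\top z\,y(0)^\top\big]=\Phi_H. \tag{1}$$

*Proof.* Convolution with the kernel $(A_K^t)_{t\ge0}$ has norm at most $\kappa/(1-\gamma)$ on $\ell_2$. This gives tameness and the bound on $\mathcal T$, uniformly in $H$. The dimension bound follows from Assumption 1.

A probe changes $u(0)$ by $\xi$. For $t\ge1$, it changes $x(t)$ by $A_K^{t-1}B\xi$ and $u(t)$ by $KCA_K^{t-1}B\xi$. Transposing gives the first identity. The second follows from $\mathbb E[x(t)x(0)^\top]=A_K^t\Sigma_H$. ∎

### 5.2 Bounding the Error of the Subroutines

**Lemma 3.** For every $K\in\mathcal K$ and every agent $i$,
$$\mathbb E\|\hat G_i-\nabla_iF(K)\|_F^2\lesssim\gamma^{4H}+\begin{cases}NH/M&\text{in Case I},\\ 1/M+NH/M^2&\text{in Case II},\\ 1/M&\text{in Case III}.\end{cases}$$

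*Proof.* We show that $\mathbb E\hat G_i=[\Phi_H]_{ii}$ and bound the variance. Lemma 1 then bounds the bias. Abbreviate $y_i=y_i(0)$.

*Case I.* A summand equals $(\|r\|^2-\|r'\|^2)\,\xi_iy_i^\top$, where $r=z+\mathcal T\xi$ is tame and $r'$ is an independent copy. The probe $\xi$ is symmetric and independent of $(z,y_i,r')$. Hence the terms $\|z\|^2$, $\|\mathcal T\xi\|^2$ and $\|r'\|^2$ contribute nothing to the mean. The remaining term contributes
$$2\,\mathbb E[\xi_i\xi^\top\mathcal T^\top z\,y_i^\top]=[\Phi_H]_{ii}.$$
By (G1), (G2) and Hölder's inequality with exponents $4,8,8$, a summand has second moment $\lesssim NH$. The $M$ summands are independent.

*Case II.* Here $Q=\sum_jC_j^\top\bar Q_jC_j$ and $R=\operatorname{blkdiag}(\bar R_j)$. Therefore $\Gamma^{ab}=\langle r^a,z^b\rangle$, where $r^a=\tilde z^a+\mathcal T\xi^a$ and $\tilde z^a$ is the unprobed part of rollout $a$. Thus $\hat G_i$ is the average of
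$$\psi^{ab}=2\langle r^a,z^b\rangle\,\xi_i^a(y_i^b)^\top .$$
As in Case I, $\mathbb E\|\psi^{ab}\|_F^2\lesssim NH$.

Averaging over either rollout removes the dependence on $N$:
$$\mathbb E[\psi^{ab}\mid\text{unprobed rollout }b]=2[\mathcal T^\top z^b]_i\,(y_i^b)^\top, \tag{2}$$
$$\mathbb E[\psi^{ab}\mid\text{probed rollout }a]=2\xi_i^a\,(r^a)^\top\mathbb E[zy_i^\top]. \tag{3}$$
The matrix $\mathbb E[zy_i^\top]$ has at most $d$ columns, and has norm $\lesssim1$ by Lemma 2. So (G1) shows that both (2) and (3) have second moment $\lesssim1$. By (1) and (2), the mean is $[\Phi_H]_{ii}$.

Now expand the variance of $\sum_{a,b}\psi^{ab}$. Two terms that share no rollout are independent. Two terms that share exactly one rollout are independent given that rollout, so their covariance is the variance of (2) or (3). There are at most $2M^3$ such ordered pairs, and there are $M^2$ diagonal terms. Dividing by $M^4$ gives the claim.

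*Case III.* Consider the formal power series
$$G_K(\lambda)=\sum_{t\ge1}CA_K^{t-1}B\lambda^t .$$
The feedback formula gives $G_K=(I-G_0K)^{-1}G_0=G_0(I-KG_0)^{-1}$. Since $G_0$ is symmetric, $G_K^\top=G_{K^\top}$. Also $Q_Kx(t)=C^\top v(t)$. Hence (1) becomes
$$\mathcal T^\top z=Ru(0)+\sum_{t=1}^HCA_{K^\top}^{t-1}Bv(t).$$
The sum on the right is the response at time $H$ to the replayed input. Therefore
$$Ru(0)+y'(H)=\mathcal T^\top z+\tilde w,$$
where $\tilde w$ is the response to the process noise of the second run. It is independent of the first run, and it is tame because $K^\top\in\mathcal K$. Each repetition thus has mean $[\Phi_H]_{ii}$ and, by (G1), second moment $\lesssim1$. ∎

### 5.3 Analysis of One Projected Update

**Lemma 4.** Let $\eta\le1/(2L)$, $K\in\mathcal K$, $K^+=\Pi_{\mathcal K}(K-\eta\hat G)$ and $\mathcal E=\hat G-\nabla F(K)$. For every $K'\in\mathcal K$,
$$F(K^+)\le F(K)+\langle\nabla F(K),K'-K\rangle+\frac1\eta\|K'-K\|_F^2+\frac{3\eta}2\|\mathcal E\|_F^2 . \tag{4}$$

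*Proof.* The point $K^+$ minimizes $\ell(K')=\langle\hat G,K'-K\rangle+\frac1{2\eta}\|K'-K\|_F^2$ over $\mathcal K$. Smoothness and Young's inequality give
$$F(K^+)\le F(K)+\ell(K^+)+\eta\|\mathcal E\|_F^2 .$$
Young's inequality also gives
$$\ell(K^+)\le\ell(K')\le\langle\nabla F(K),K'-K\rangle+\frac1\eta\|K'-K\|_F^2+\frac\eta2\|\mathcal E\|_F^2 .$$
Combining the two proves (4). ∎

### 5.4 Proving the Performance Bounds

All implemented gains lie in $\mathcal K$. Given $K(s)$, the inputs of each experiment are tame by the convolution bound in Lemma 2. With (G1), this proves Statement 1.

By Lemma 3 and the choices of $H$ and $M$, every iteration satisfies $\mathbb E\|\mathcal E\|_F^2\le N\delta$. Here $\delta/\epsilon\to0$ as $c_1\to\infty$, uniformly in $N$ and $\epsilon$.

For Statement 2, put $D=\Pi_{\mathcal K}(K-\nabla F(K))-K$. The projection inequality gives $\langle\nabla F(K),D\rangle\le-\|D\|_F^2=-NS(K)$. Taking $K'=K+\eta D/2$ in (4) yields
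$$J(K^+)\le J(K)-\frac\eta4S(K)+\frac{3\eta}{2N}\|\mathcal E\|_F^2 . \tag{5}$$
Summing over the iterations,
$$\frac1{T_G}\sum_{s=1}^{T_G}\mathbb E\,S(K(s))\le\frac{4J(K(1))}{\eta T_G}+6\delta\le\epsilon .$$

For Statement 3, let $K^*$ be the minimizer and take $K'=K+\frac{\eta\mu}2(K^*-K)$. Strong convexity cancels the quadratic term in (4), leaving
$$J(K^+)-J^*\le\Big(1-\frac{\eta\mu}2\Big)(J(K)-J^*)+\frac{3\eta}{2N}\|\mathcal E\|_F^2 .$$
After $T_G$ iterations, the expected gap is at most $e^{-\eta\mu T_G/2}J(K(1))+3\delta/\mu\le\epsilon$. ∎

## 6 Proof of Theorem 2

*Proof outline.* We construct plants in which each optimal gain reveals a parameter of the plant. We then show that changing one parameter barely changes the law of the data. In Case II the parameter is a column norm, and we hide it by giving the column a random direction.

### 6.1 Reducing Control to Estimation

Let $m=\lfloor N/2\rfloor$, so that $N\le3m$. The first $m$ agents are *sources*, with scalar states $\zeta_i$. The next $m$ are *sinks*, with scalar states $h_j$. If $N$ is odd, the last agent has no state and observes zero. With $\Sigma_w=I$, the dynamics are
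$$\zeta_i(t+1)=a_i\zeta_i(t)+u_i(t)+w_i(t),\qquad h(t+1)=\Theta\zeta(t)+w^h(t),$$
where $a_i\in[1/2,3/4]$ and $\|\Theta\|\le5$.

The sources have $\mathcal K_i=[-1,0]$. The other agents have $\mathcal K_j=\{0\}$, and their inputs do not affect the state. Except in Section 6.3, each agent observes its own state and pays $y_i^2+u_i^2$. Thus $Q=I$, $R=I$ and $\|A_K^t\|\le8(3/4)^t$, and both assumptions hold.

Under static gains $k_i$ the sources are independent. Therefore
$$F(K)=m+\sum_{i=1}^m\frac{q_i+k_i^2}{1-(a_i+k_i)^2},\qquad q_i=1+\|\Theta\mathbf e_i\|^2\in[1,26].$$

**Lemma 5.** There is an absolute constant $C_0$ with the following property. If all $a_i=1/2$, an $\epsilon$-accurate learner yields estimates $\hat q_i$, each a function of $\hat k_i$ alone, with
$$\frac1m\sum_i\mathbb E(\hat q_i-q_i)^2\le C_0\epsilon .$$
If instead $\Theta=0$, the same holds for estimates of the $a_i$.

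*Proof.* Let $f(k)=(q+k^2)/(1-(a+k)^2)$. The part $q/(1-(a+k)^2)$ has second derivative at least $2$. The other part is a square divided by a positive concave function, so it is convex. Thus $f''\ge2$, and the learner's guarantee applies to these instances.

The derivative $f'$ has the sign of
$$\phi(k,a,q)=k+(a+k)(q-ak).$$
This is negative at $k=-a$ and positive at $k=0$, so the minimizer $k^*$ lies in $(-a,0)$. Since $f''\ge2$, we have $f(k)-f(k^*)\ge(k-k^*)^2$. Also, $k^*$ lies between $k$ and $\Pi_{[-1,0]}(k-f'(k))$. Hence
$$\min\{S(K),\,J(K)-J^*\}\ge\frac1N\sum_i(k_i-k_i^*)^2 .$$

At $k^*$, the three partial derivatives
$$\phi_k=1+q-ak-a(a+k),\qquad\phi_a=q-ak-k(a+k),\qquad\phi_q=a+k$$
are positive. By the implicit function theorem and compactness, both partial derivatives of $k^*(a,q)$ are at most $-c_0$ on $[1/2,3/4]\times[1,26]$, for an absolute $c_0>0$. View $k^*$ as a function of the unknown parameter. Project $\hat k_i$ onto its range and invert. This gives the claim with $C_0=3/c_0^2$. ∎

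Set
$$\Delta^2=9(2C_0+17)\epsilon,$$
and choose $\epsilon_0$ so that $\Delta\le1/4$.

We use Assouad's method [22]. Let $\sigma$ be uniform on $\{0,1\}^m$, let $\theta_i=\theta^0+\Delta\sigma_i$, and let $\mathbb P_\sigma$ be the law of the data. Write $\overline{\mathrm{TV}}$ for the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma+\mathbf e_i})$ over pairs $(i,\sigma)$ with $\sigma_i=0$. Every estimator satisfies
$$\frac1m\sum_i\mathbb E(\hat\theta_i-\theta_i)^2\ge\frac{\Delta^2}4\big(1-\overline{\mathrm{TV}}\big). \tag{6}$$
To see this, integrate $(\hat\theta_i-\theta^0)^2+(\hat\theta_i-\theta^0-\Delta)^2\ge\Delta^2/2$ against the minimum of the two densities. By (6), a risk of at most $(2C_0+17)\epsilon$ forces $\overline{\mathrm{TV}}>1/2$.

Finally, under the input bound of Statement 1, Minkowski's inequality gives $\|\zeta_i(t)\|_{L^4}\le\bar U:=4(U+2)$.

### 6.2 Proving the Bound in Case III

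Take $\Theta=0$ and $a_i=1/2+\Delta\sigma_i$. Each $CA^tB$ is diagonal, so the plant is reciprocal. The chain rule gives
$$\mathrm{KL}(\mathbb P_{\sigma+\mathbf e_i}\|\mathbb P_\sigma)=\frac{\Delta^2}2\sum_t\mathbb E\,\zeta_i(t)^2\le\frac{T\Delta^2\bar U^2}2 .$$
By Pinsker's inequality, $\overline{\mathrm{TV}}>1/2$ requires $T>1/(\Delta^2\bar U^2)$. This is of order $1/\epsilon$.

### 6.3 Proving the Bound in Case I

Take $a_i=1/2$ and $\Theta=\operatorname{diag}(\sqrt{1+\Delta\sigma_i})$. Let the sinks observe zero, and give every agent the cost $(\|x\|^2+\|u\|^2)/N$. This leaves $F$ unchanged. Each $CA^tB$ is again diagonal.

At each step, the only observation whose conditional law depends on $\sigma$ is $\|h(t+1)\|^2$. That law is the noncentral chi-square $\chi_m^2(\|\Theta\zeta(t)\|^2)$. We claim that, for $\lambda,\rho\ge0$,
$$\mathrm{KL}\big(\chi_m^2(\lambda+\rho)\,\|\,\chi_m^2(\lambda)\big)\le\frac{\rho^2}{2m}. \tag{7}$$

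Adding an independent $\chi^2_{2P}$ variable, with $P\sim\mathrm{Poisson}(\lambda/2)$, raises a noncentrality by $\lambda$. By data processing, it suffices to treat $\lambda=0$. The law $\chi^2_m(\rho)$ is that of $\|g+\sqrt{\rho/m}\,\omega\|^2$, where $g\sim\mathcal N(0,I_m)$ and $\omega$ is uniform on $\{\pm1\}^m$. By Ingster's mixture calculation [23], the likelihood ratio of $g+\sqrt{\rho/m}\,\omega$ relative to $g$ has second moment
$$\mathbb E\exp\big(\rho\langle\omega,\omega'\rangle/m\big)=\cosh(\rho/m)^m\le e^{\rho^2/(2m)},$$
where $\omega'$ is an independent copy of $\omega$. Relative entropy is at most the logarithm of this moment, which proves (7).

Changing $\sigma_i$ from $0$ to $1$ raises the noncentrality by $\Delta\zeta_i(t)^2$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_{\sigma+\mathbf e_i}\|\mathbb P_\sigma)\le\frac{T\Delta^2\bar U^4}{2m}.$$
Thus $T>m/(\Delta^2\bar U^4)$, which is of order $N/\epsilon$.

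### 6.4 Proving the Square-Root Bound in Case II

Take $a_i=1/2$ and
$$\Theta=m^{-1/2}ZD_\sigma^{1/2},\qquad D_\sigma=\operatorname{diag}(\theta_i),\qquad\theta_i=1+\Delta\sigma_i,$$
where $Z\in\mathbb R^{m\times m}$ has i.i.d. standard Gaussian entries. The matrix $Z$ is drawn once, and $\mathbb P_\sigma$ now includes the average over it.

**Lemma 6.** For every adaptive learner, with arbitrary inputs,
$$\overline{\mathrm{TV}}\le\frac14+T\Delta\sqrt{8/m}.$$

*Proof.* We may assume that exactly $T$ transitions occur. Include the learner's seed and all source noises in the data, and condition on them. Their law does not depend on $\sigma$, and they are independent of $Z$ and of the sink noises.

Let $\zeta^t$ be the source state before transition $t$, and let $h^t$ be the sink state after it. Then $\zeta^t$ is a function of $h^1,\dots,h^{t-1}$. Put $X=[\zeta^1,\dots,\zeta^T]$ and $\mathsf H=[h^1,\dots,h^T]$. All remaining data are functions of $\mathsf H$.

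*(a) Innovations.* Write $\varphi_\Omega$ for the density of $\mathcal N(0,\Omega)$. Given $\Theta$, the density of $\mathsf H$ is $\prod_t\varphi_I(h^t-\Theta\zeta^t)$. At a fixed value of $\mathsf H$, the matrix $X$ is fixed too. We can therefore integrate out $\Theta$ as for a nonadaptive design:
$$p_\sigma(\mathsf H)=\prod_{j=1}^m\varphi_\Omega(\mathsf H^\top\mathbf e_j),\qquad\Omega=I_T+\frac1mX^\top D_\sigma X .$$

Let $\Omega=WW^\top$ be the lower triangular Cholesky factorization, and put $[\nu^1,\dots,\nu^T]=\mathsf HW^{-\top}$. Then
$$p_\sigma=\prod_tW_{tt}^{-m}\varphi_I(\nu^t),\qquad\nu^t=\frac{h^t-\sum_{r<t}W_{tr}\nu^r}{W_{tt}} .$$
The leading $t\times t$ block of $W$ depends only on $\zeta^1,\dots,\zeta^t$, so it is determined before $h^t$ is seen. The $t$-th factor is therefore the conditional density of $h^t$. Under $\mathbb P_\sigma$, each $\nu^t$ is thus $\mathcal N(0,I_m)$ given the past.

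*(b) The likelihood ratio.* Fix $i$ with $\sigma_i=0$, and let $g=W^{-1}X^\top\mathbf e_i$. Each $g_t$ is also determined before $h^t$ is seen. Put
$$Y=\sum_tg_t\nu^t,\qquad V_i=\sum_tg_t^2=[X\Omega^{-1}X^\top]_{ii}.$$
In law, passing to $\sigma+\mathbf e_i$ adds an independent vector $\beta\sim\pi=\mathcal N(0,\frac\Delta mI_m)$ to column $i$ of $\Theta$. For fixed $\beta$, this replaces $\nu^t$ by $\nu^t-g_t\beta$ in the density. Hence
$$\Lambda:=\frac{p_{\sigma+\mathbf e_i}}{p_\sigma}=\int\exp\Big(\beta^\top Y-\tfrac12\|\beta\|^2V_i\Big)\,\pi(d\beta).$$

*(c) Most columns are weakly probed.* Since $D_\sigma\succeq I$, we have $X^\top X\preceq m(\Omega-I)$. On every trajectory, therefore,
$$\sum_{i=1}^mV_i=\operatorname{tr}(\Omega^{-1}X^\top X)\le mT .$$
Let $\bar V=8T$. At most $m/8$ indices have $V_i>\bar V$. Restricting to $\sigma_i=0$ at most doubles an average. So the average of $\mathbb P_\sigma(V_i>\bar V)$ over the pairs in $\overline{\mathrm{TV}}$ is at most $1/4$.

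*(d) Removing adaptivity.* We stop and then pad the sum $Y$, so that the squares of its coefficients add up to exactly $\bar V$. Define
$$\bar g_t=g_t\mathbf 1\Big\{\sum_{r\le t}g_r^2\le\bar V\Big\}\quad(t\le T),\qquad\bar g_{T+1}=\Big(\bar V-\sum_{t\le T}\bar g_t^2\Big)^{1/2}.$$
Draw a fresh $\nu^{T+1}\sim\mathcal N(0,I_m)$, and let $\bar Y=\sum_{t\le T+1}\bar g_t\nu^t$. Successive conditioning under $\mathbb P_\sigma$ gives
$$\mathbb E\exp\Big(\beta^\top\bar Y-\tfrac12\|\beta\|^2\bar V\Big)=1\quad\text{for every }\beta .$$
Hence $\bar Y\sim\mathcal N(0,\bar VI_m)$.

Define $\bar\Lambda$ like $\Lambda$, with $(\bar Y,\bar V)$ in place of $(Y,V_i)$. It is the likelihood ratio of $\mathcal N(0,(1+\rho)\bar VI_m)$ relative to $\mathcal N(0,\bar VI_m)$, evaluated at $\bar Y$, where $\rho=\bar V\Delta/m$. The relative entropy of these two laws is $\frac m2(\rho-\log(1+\rho))\le m\rho^2/4$. Pinsker's inequality gives
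$$\mathbb E(1-\bar\Lambda)_+\le\rho\sqrt{m/8}=T\Delta\sqrt{8/m}.$$

On the event $\{V_i\le\bar V\}$, we have $\Lambda=\mathbb E[\bar\Lambda\mid\mathsf H]$. By Jensen's inequality,
$$\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma+\mathbf e_i})=\mathbb E(1-\Lambda)_+\le\mathbb P_\sigma(V_i>\bar V)+T\Delta\sqrt{8/m}.$$
Average over the conditioning and over $(i,\sigma)$, and apply (c). ∎

Suppose now that $\epsilon\ge1/m$. We use the bound $\mathbb P(\|Z\|>2\sqrt m+t)\le e^{-t^2/2}$ [24, Theorem II.13]. With $t=\sqrt m$, it shows that $\|\Theta\|\le5$ except with probability $e^{-m/2}\le1/m$. Also,
$$\mathbb E(\|\Theta\mathbf e_i\|^2-\theta_i)^2=2\theta_i^2/m\le8/m .$$
Let $\hat\theta_i$ be $\hat q_i-1$ clipped to $[1,2]$. Apply Lemma 5 when $\|\Theta\|\le5$, and bound the loss by $1$ otherwise. This gives
$$\frac1m\sum_i\mathbb E(\hat\theta_i-\theta_i)^2\le2C_0\epsilon+\frac{17}m\le(2C_0+17)\epsilon .$$
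By (6) and Lemma 6, $T\ge\sqrt m/(12\Delta)$. Since $3/N\ge1/m$, this proves Statement 2.

Case II contains Case III, so Section 6.2 also gives a bound of order $1/\epsilon$. If $\epsilon<1/m$, that bound suffices, because $\sqrt{N/\epsilon}\le\sqrt3/\epsilon$. This completes Statement 1.

### 6.5 Proving the Communication Bound

Take $a_i=1/2$ and $\Theta=\operatorname{diag}(\sqrt{1+\sigma_i})$, with measured costs. Round the estimates of Lemma 5 to obtain $\hat\sigma$. Its expected fraction of errors is at most $4C_0\epsilon\le1/8$. So, with probability at least $1/2$, it makes at most $m/4$ errors.

The sinks do not influence the sources through the plant. Given all seeds and source noises, $\hat\sigma$ is therefore a function of the $b$ received bits. It ranges over a list of at most $2^b$ vectors that does not depend on $\sigma$. By Hoeffding's inequality, each is within Hamming distance $m/4$ of $\sigma$ with probability at most $e^{-m/8}$. Hence $2^be^{-m/8}\ge1/2$, which proves Statement 3. ∎

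## 7 Application to HVAC Systems

We return to the thermal model of [1, Section 6.1], with its set points and constant forcing terms removed. It has
$$A=I-B\mathcal L,\qquad C=I,\qquad c_i=x_i^2+\alpha_iu_i^2 .$$
Here $B$ is the positive diagonal matrix of time step over capacitance, and $\mathcal L$ is the symmetric conductance matrix. The matrices
$$CA^tB=B^{1/2}\big(I-B^{1/2}\mathcal LB^{1/2}\big)^tB^{1/2}$$
are symmetric. So the model has the structure of Case III, for every floor plan and all capacitances.

The experiments of [1] use equal capacitances and noise levels. In that situation the objective is also strongly convex. Related convexity results for continuous-time symmetric systems appear in [25].

**Proposition 1.** If $B=\beta I$ and $\Sigma_w=\sigma_w^2I$, then $F$ is $2\sigma_w^2\beta^2$-strongly convex on the set of stabilizing gains.

*Proof.* The matrix $A_K=A+\beta K$ is symmetric. So the stabilizing set $\{\|A_K\|<1\}$ is convex, and $\Sigma_\infty=\sigma_w^2(I-A_K^2)^{-1}$. Hence
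$$\frac{F(K)}{\sigma_w^2}=\sum_{j\ge0}\operatorname{tr}A_K^{2j}+\sum_i\alpha_i\max_{v\in\mathbb R^N}\Big\{2K_iv_i-\|v\|^2+\|A_Kv\|^2\Big\}.$$
Every term is convex in $K$, and $\operatorname{tr}A_K^2$ is $2\beta^2$-strongly convex. ∎

For intervals $\mathcal K_i=[k_i^-,k_i^+]$, the bound $\|A_K\|\le\gamma$ need only be checked at the two extreme corners, because $A_K$ is monotone in $K$. For buildings with a common margin $\gamma$, ADPO then comes within $\epsilon$ of the global optimum over $\mathcal K$ in $\tilde O(1/\epsilon)$ steps. This count does not depend on the number of zones, and no messages are sent.

## 8 Conclusions and Future Work

Learning a decentralized LQ controller takes order $N$ samples when costs may depend on hidden states. It takes order $\sqrt N$ when agents measure what they pay for, and a bounded number when the plant is also reciprocal.

Several questions remain. Without convexity, our bounds differ by a factor of about $1/\epsilon$. Our guarantees average over agents, and our algorithms use resets. It would also be useful to treat set points and building-wide disturbances, whose norms grow with $N$, and to determine how much non-reciprocity a dimension-free method can tolerate.

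## Appendix A: Proof of Lemma 1

Geometric summation gives $\|P_H\|,\|\Sigma_H\|\lesssim1$. It also shows that $P_\infty-P_H$ and $\Sigma_\infty-\Sigma_H$ have norm $\lesssim\gamma^{2H}$. The bounds on $\Phi_\infty$ and $\Phi_H-\Phi_\infty$ follow. Moreover, $F=\operatorname{tr}(Q_K\Sigma_\infty)\lesssim n\le dN$.

Differentiating the Lyapunov equation for $\Sigma_\infty$ gives
$$\mathrm dF=\operatorname{tr}(\mathrm dQ_K\,\Sigma_\infty)+2\operatorname{tr}(P_\infty B\,\mathrm dK\,C\Sigma_\infty A_K^\top)=\langle\Phi_\infty,\mathrm dK\rangle .$$

For smoothness, use the identity
$$A_K^t-A_{K'}^t=\sum_{j<t}A_K^jB(K-K')CA_{K'}^{t-1-j}$$
and the inequality $\|XYZ\|_F\le\|X\|\|Y\|_F\|Z\|$. They give $\|A_K^t-A_{K'}^t\|_F\le\kappa^4t\gamma^{t-1}\|K-K'\|_F$. Summing the series shows that $P_\infty$ and $\Sigma_\infty$ are Lipschitz in the Frobenius norm, with constant $\lesssim1$. All factors of $\Phi_\infty$ have bounded spectral norm, so the same holds for $\Phi_\infty$. Taking diagonal blocks does not increase the Frobenius norm. ∎

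## Appendix B: Unconstrained Gains

We now drop Assumption 2. Let $K(1)=K_0$ be stabilizing, with $J_0=J(K_0)>0$. Suppose that
$$\mathcal Q=\{K\text{ stabilizing}:J(K)\le10J_0\}$$
is compact. This holds under the assumptions of [1], by Lemma 1 there.

Choose $r>0$ so that all block diagonal gains within spectral distance $r$ of $\mathcal Q$ are stabilizing. By compactness, the bounds of Assumption 2 hold on this neighborhood for some $\kappa,\gamma$. In Case III, we also include the transposed gains. They are stabilizing because
$$\det(\lambda I-A_K)=\det(\lambda I-A)\det\big(I-KC(\lambda I-A)^{-1}B\big)$$
is unchanged when $K$ is transposed. Like the problem constants in [1], the values $r,\kappa,\gamma$ may now depend implicitly on $N$.

Choose $\bar G\lesssim1$ with $\|\nabla_iF\|_F\le\bar G$ on $\mathcal Q$ for all $i$. Modify Step 2 of ADPO as follows: project $\hat G_i$ onto the Frobenius ball of radius $\bar G$, and take an unconstrained step with $\eta=\min\{1/(2L),r/\bar G\}$.

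**Proposition 2.** Let $\epsilon\le\min\{1/2,J_0\}$ and $T_G=\lceil8J_0/(\eta\epsilon)\rceil$, with $H,M$ as in Theorem 1. With probability at least $0.9$, all iterates are stabilizing and
$$\frac1{T_G}\sum_{s=1}^{T_G}N\|\nabla J(K(s))\|_F^2\le\epsilon .$$
The number of samples is $O(\Psi\epsilon^{-1}\log^2(1/\epsilon))$, with a constant depending on $d,\kappa,\gamma,r$.

*Proof.* The truncation does not increase the estimation error at points of $\mathcal Q$. It also keeps each step from $\mathcal Q$ inside the neighborhood, where the proof of Lemma 1 applies. So (5) holds, with $S=N\|\nabla J\|_F^2$, until the first exit from $\mathcal Q$.

Take $c_1$ large enough that the conditional mean of $\|\mathcal E\|_F^2/N$ is at most $\epsilon/120$ on $\mathcal Q$. By Markov's inequality, with probability at least $0.9$, these errors sum to at most $T_G\epsilon/12$ over the steps up to and including the exit step. On this event, (5) gives, for each such step $s$,
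$$J(K(s+1))+\frac\eta4\sum_{s'\le s}S(K(s'))\le J_0+\frac{\eta T_G\epsilon}8\le3J_0 .$$
Thus no exit occurs. Taking $s=T_G$ bounds the average of $S$ by $4J_0/(\eta T_G)+\epsilon/2\le\epsilon$. ∎

## References

[1] Y. Li, Y. Tang, R. Zhang and N. Li, "Distributed reinforcement learning for decentralized linear quadratic control: A derivative-free policy optimization approach," arXiv:1912.09135.

[2] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[3] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[4] D. Malik et al., "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *JMLR*, 2020.

[5] A. Neshaei Moghaddam, A. Olshevsky and B. Gharesifard, "Sample complexity of the linear quadratic regulator: A reinforcement learning lens," arXiv preprint, 2024.

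[6] L. Ye, H. Zhu and V. Gupta, "On the sample complexity of decentralized linear quadratic regulator with partially nested information structure," arXiv:2110.07112.

[7] S. Fattahi, N. Matni and S. Sojoudi, "Efficient learning of distributed linear-quadratic controllers," arXiv:1909.09895.

[8] J. A. Bagnell and A. Y. Ng, "On local rewards and scaling distributed reinforcement learning," *NIPS*, 2005.

[9] G. Qu, A. Wierman and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Operations Research*, 2022.

[10] J. Olsson, R. Zhang, E. Tegling and N. Li, "Scalable reinforcement learning for linear-quadratic control of networks," arXiv:2401.16183.

[11] Y. Yan and Y. Shen, "Distributed policy gradient for linear quadratic networked control with limited communication range," arXiv:2403.03055.

[12] S. P. Q. Syed and H. Bai, "Exploiting inter-agent coupling information for efficient reinforcement learning of cooperative LQR," arXiv:2504.20927.

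[13] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, 2014.

[14] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

[15] D. Halikias, M. E. Hochstenbach and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335.

[16] K. Mårtensson and A. Rantzer, "Gradient methods for iterative distributed control synthesis," *IEEE CDC*, 2009.

[17] H. Hjalmarsson, M. Gevers, S. Gunnarsson and O. Lequin, "Iterative feedback tuning: Theory and applications," *IEEE Control Systems Magazine*, 1998.

[18] L. Aarnoudse and T. Oomen, "Model-free learning for massive MIMO systems: Stochastic approximation adjoint iterative learning control," *IEEE Control Systems Letters*, 2021.

[19] R. J. Williams, "Simple statistical gradient-following algorithms for connectionist reinforcement learning," *Machine Learning*, 1992.

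[20] M. Hermans et al., "Trainable and dynamic computing: Error backpropagation through physical media," arXiv:1407.6637.

[21] S. Li and X. Mao, "In situ local learning of dynamic network materials," arXiv:2609.05977.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[23] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, 2003.

[24] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[25] N. K. Dhingra and M. R. Jovanović, "Convex synthesis of symmetric modifications to linear systems," *American Control Conference*, 2015.
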